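\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\lin}{lin}

\title{Matching Pursuit and Frank-Wolfe Reach the Best Sparse Rates\\ When Martingales Decouple}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A greedy method gains one atom per call to its linear minimization oracle, so it cannot beat the best sparse solutions. We show that this is essentially the only obstruction, for every set of atoms, in every Banach space whose dual satisfies a martingale decoupling inequality. This includes all UMD spaces. With polylogarithmic dependence on the dimension, it also includes the $\ell_1$, $\ell_\infty$, nuclear and operator norms. One algorithm, which knows nothing about the atoms except a bound on their norm, matches the sparsity lower bound of the hardest sub-dictionary up to logarithms and a rescaling of the accuracy. It covers smooth and nonsmooth convex objectives, over convex hulls and linear spans, and it attains polynomial metric entropy rates with no logarithmic loss. We also prove that a decoupling inequality is necessary for guarantees of this kind, and that uniform smoothness is not sufficient.
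\end{abstract}

\section{Introduction}

Matching pursuit (MP) and Frank-Wolfe (FW) minimize a convex function over combinations of atoms, which they access through a linear minimization oracle (LMO). Locatello, Khanna, Tschannen and Jaggi \cite{LKTJ} analyzed the two families together. They asked how many iterations are needed for an arbitrary atom set, and proved $O(1/t)$ bounds for objectives that are smooth in an arbitrary norm.

Those bounds see only the size of the atom set. Many dictionaries admit sparse solutions whose error decays much faster than $1/t$. The question is whether a method that sees the dictionary only through an LMO can find them. For linear spans in Hilbert spaces, orthogonal MP attains the metric entropy rate of the dictionary \cite{SX,LS}, and this was recently extended to $L_p$, $2<p<\infty$, with a logarithmic loss \cite{LZ}. These arguments use the orthogonality produced by minimizing over a subspace. That tool is missing over convex hulls, and the arguments do not apply to nonsmooth norms.

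We show that the answer is governed by the martingales of the ambient space.
\begin{itemize}
\item If martingales in the dual ball decouple, then a single method is nearly optimal for \emph{every} atom set, for both the FW and the MP problem (Theorems~\ref{thm:fw} and~\ref{thm:lower}, Corollary~\ref{cor:mp}).
\item In every UMD space, this method attains polynomial entropy rates up to a constant factor, with convex weights (Corollary~\ref{cor:entropy}).
\item Both statements follow from a dimension-free cutting-plane theorem (Theorem~\ref{thm:cut}). It also gives new oracle bounds for boosting and for first-order convex optimization.
\item Conversely, such a cutting-plane theorem forces a decoupling inequality (Theorem~\ref{thm:converse}). Without decoupling, every deterministic LMO method can be polynomially slower than the sparse rate, even in uniformly smooth spaces (Theorem~\ref{thm:gap}).
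\end{itemize}

\paragraph{Motivation.}
The natural norm of a greedy problem is often not Euclidean. Margins in boosting and uniform errors are measured in $\ell_\infty$, nonlinear variational problems in Sobolev norms, and matrix errors in Schatten norms. In such problems an LMO call may mean training a weak learner or solving a nonconvex search. We therefore count LMO calls and treat all other computation as free.

\paragraph{Complexity Constants.}
Our bounds involve one quantity for the atoms and one for the space. Let $Y$ be a real Banach space and let $B^*$ be the unit ball of its dual $Y^*$.

\begin{definition}
The \emph{$\ell_1$-dimension} $m(\cA,\eta)$ of $\cA\subset Y$ is the supremum of all $m$ for which there are $z_1,\dots,z_m\in\cA$ with
$\|\sum_i a_iz_i\|\ge\eta\sum_i|a_i|$ for all $a\in\R^m$.
\end{definition}

The barycenter of such atoms is at distance at least $\eta/2$ from the span of any half of them. Thus $m(\cA,\eta)$ is an obstruction to sparse approximation.

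For $\Delta_1,\dots,\Delta_k\in Y^*$, put $g(\Delta_1,\dots,\Delta_k):=\E\|\sum_j\xi_j\Delta_j\|_*$, where the $\xi_j$ are independent standard Gaussians.

\begin{definition}
The \emph{decoupling constant} $\beta=\beta(Y)$ is the least $\beta\in[1,\infty]$ such that
\[
\E\,g(u_1-u_0,\dots,u_k-u_{k-1})\le\beta
\]
for all martingales $u_0,\dots,u_k$ with values in $B^*$, defined on finite probability spaces.
\end{definition}

Hilbert spaces have $\beta=1$, and $\beta\le\sqrt d$ in dimension $d$ by John's theorem. If $Y$ is a UMD space (martingale differences are unconditional), then so is $Y^*$, and Gaussian and Rademacher averages in $Y^*$ are comparable \cite{HNVW}. Hence $\beta<\infty$. This covers $L_p$, Sobolev and Schatten spaces for $1<p<\infty$. For $\ell_p^N$ and the Schatten $p$-norm on $N\times N$ matrices, $\beta=O(\log^2N)$ uniformly in $1\le p\le\infty$. Indeed, up to a constant distortion we may assume that $p$ and its conjugate $p'$ are $O(\log N)$. The UMD constant is then $O(\max\{p,p'\})$ \cite{HNVW,Ran}, and the Khintchine inequalities pass to Gaussians at cost $O(\sqrt p)$.

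\paragraph{Notation.}
The letters $c,C$ denote positive universal constants, which may change between occurrences. The ball $B^*$ carries the weak$^*$ topology. We write $N(K,\eta)$ for the least number of balls of radius $\eta$ that cover $K$. The \emph{uniform entropy} of $\cA$ is
\[
\cE(\cA,\eta):=\sup_{k\ge1}\ \sup_{z_1,\dots,z_k\in\cA}\log N\big(\{(\ip u{z_i})_{i\le k}:u\in B^*\},\eta\big),
\]
where $\R^k$ has the norm $(\frac1k\sum_i a_i^2)^{1/2}$.

\section{Matching Pursuit and Frank-Wolfe}

Let $\cA\subset Y$ be a set of atoms of norm at most $R$. The FW problem is to minimize $f$ over $\conv(\cA)$, and the MP problem is to minimize it over $\lin(\cA)$. We assume that $f:Y\to\R$ is convex and continuous, and that at each $x$ it has a subgradient $f'(x)$ with
\begin{equation}\label{eq:smooth}
f(x+h)\le f(x)+\ip{f'(x)}h+L\|h\|^q\qquad(h\in Y),
\end{equation}
where $1\le q\le2$. The case $q=2$ is ordinary smoothness. The case $q=1$ includes every convex $L/2$-Lipschitz function.

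On a query $u\in Y^*$, an exact LMO returns a minimizer of $\ip uz$ over $z\in\cA$. Our upper bounds need less. For a fixed comparison point $x^\star$, unknown to the method, we only require that the answer $z\in\cA$ satisfy
\begin{equation}\label{eq:oracle}
\ip uz\le\ip u{x^\star}.
\end{equation}
An exact LMO has this property for every $x^\star$ in the closed convex hull of $\cA$. Throughout, a method starts with one atom and outputs a convex (FW) or linear (MP) combination of the atoms it has received.

\section{Greedy Algorithms in Banach Spaces}\label{sec:alg}

In this section and the next we assume $\beta<\infty$.

\subsection{Choosing the Queries}

Each LMO answer cuts away part of a convex set of candidate dual solutions. We choose the queries so that they behave like a martingale, although they are deterministic and the cuts are adversarial. For a sequence of queries, write $\Delta_t:=u_{t+1}-u_t$.

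\begin{lemma}[Pathwise decoupling]\label{lem:path}
Suppose that at each time $t\ge0$ we are shown a nonempty compact convex set $X_t\subset B^*$ and a continuous map $p_t:X_t\to(Y,\|\cdot\|)$. Both may depend on our earlier choices, and $X_0\supset X_1\supset\cdots$. We can choose $u_t\in X_t$ at time $t$ so that, for every $T\ge1$ and every endpoint $u_T\in X_{T-1}$,
\begin{equation}\label{eq:path}
g(\Delta_0,\dots,\Delta_{T-1})+\sum_{t<T}\ip{\Delta_t}{p_t(u_t)}\le\beta .
\end{equation}
\end{lemma}

For a martingale, the sum in \eqref{eq:path} has mean zero, and the inequality holds in expectation by the definition of $\beta$. The lemma makes it hold on every path.

The maps $p_t$ will come from a potential that measures the room left around the query. For $s\in(0,\infty)^k$ and a positive definite matrix $\Sigma$, let
\begin{equation}\label{eq:psi}
\Psi(s,\Sigma):=\min_{\lambda\in\R^k}\log\E\big[e^{\ip\lambda Z}\one\{s+Z\ge0\}\big],
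\qquad Z\sim\mathcal N(0,\Sigma),
\end{equation}
with $\Psi=0$ for $k=0$. The minimizer $\lambda(s,\Sigma)$ is unique and continuous (Lemma~\ref{lem:psi}).

Fix a margin $\varepsilon>0$ and a horizon $T$. Given the earlier queries $u_i$ and answers $z_i$, put $y_i:=2z_i/\varepsilon$. For a candidate $u_t$, define
\begin{equation}\label{eq:field}
\begin{gathered}
s_t:=(\ip{u_t-u_i}{y_i})_{i<t},\qquad B_t:=(\ip{\Delta_j}{y_i})_{i,j<t},\qquad \Sigma_t:=I+B_tB_t^\top,\\
p_t(u_t):=-\frac{10\beta}{T}\sum_{i<t}\lambda_i(s_t,\Sigma_t)\,y_i .
\end{gathered}
\end{equation}
On the set $X_t$ of Algorithm~\ref{alg:cut}, all entries of $s_t$ are at least $2$. Hence $p_t$ is well defined and continuous there.

\begin{algorithm}[h]
\caption{Localization$(X_0,\varepsilon,T)$}\label{alg:cut}
\begin{algorithmic}[1]
\FOR{$t=0,\dots,T-1$}
\STATE Choose $u_t\in X_t$ by Lemma~\ref{lem:path}, with $p_t$ from \eqref{eq:field}
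\STATE Receive $z_t\in Y$
\STATE $X_{t+1}:=\{u\in X_t:\ip{u-u_t}{z_t}\ge\varepsilon\}$; stop if $X_{t+1}=\emptyset$
\ENDFOR
\end{algorithmic}
\end{algorithm}

To \emph{exhaust} $X_0$ with margin $\varepsilon$ means to run Algorithm~\ref{alg:cut} afresh with $T=60,120,240,\dots$ until some run reaches the empty set.

\subsection{Constrained Optimization}

Algorithm~\ref{alg:fw} applies localization to a set of approximate subgradients at the current iterate. One extra coordinate carries the value of the conjugate function. Localization therefore runs in $\hat Y:=Y\oplus_1\R$, whose dual ball is $B^*\times[-1,1]$. The triangle inequality gives $\beta(\hat Y)\le\beta+1\le2\beta$.

\begin{algorithm}[h]
\caption{Decoupled Frank-Wolfe}\label{alg:fw}
\begin{algorithmic}[1]
\STATE \textbf{init} $x_0\in\cA$, \ $x:=\mathrm{LMO}(f'(x_0))$, \ $\cS:=\{x_0,x\}$
\FOR{$r=2R,\ R,\ R/2,\dots$}
\STATE $\Gamma:=Lr^q$ and $\varphi(u):=\sup_h\{\ip uh-f(x+h)+f(x)\}$
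\STATE $X_0:=\{(v,\tau)\in B^*\times[0,1]:\varphi(f'(x)+2\Gamma v/r)\le\Gamma\tau\}$
\STATE Exhaust $X_0$ with margin $r/8$. At a query $(v,\tau)$, obtain $z:=\mathrm{LMO}(f'(x)+2\Gamma v/r)$, add $z$ to $\cS$, and answer with $(z-x,-r/2)\in\hat Y$
\STATE $x:=$ a minimizer of $f$ over $\conv(\cS)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Optimization over the Linear Span}

Let $\cA=-\cA$, and let $b$ be a known bound on the atomic norm $\|x^\star\|_\cA:=\inf\{a>0:x^\star\in a\conv(\cA)\}$. The approximate MP oracle of \cite{LKTJ} returns $z\in\cA$ with $\ip uz\le\delta\inf_{z'\in\cA}\ip u{z'}$, where $0<\delta\le1$. Then $(b/\delta)z$ satisfies \eqref{eq:oracle}. We call Algorithm~\ref{alg:fw}, run on $(b/\delta)\cA$, \emph{Decoupled Matching Pursuit}. Its iterates have atomic norm at most $b/\delta$, so no assumption on them is needed.

\subsection{Discussion}

The algorithms use the norm, $f$, $L$, $q$ and $R$, but not the atom set or its complexity. Their queries need not be gradients at feasible points. The selection in Lemma~\ref{lem:path} involves a supremum over martingales and a fixed-point argument. We make no claim that it can be computed efficiently.

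\section{Convergence Rates}

All proofs are in Appendix~\ref{app}. The basic result says that, in a cutting-plane method, the entropy of the cuts can replace the dimension.

\begin{theorem}\label{thm:cut}
Let $X_0\subset B^*$ be nonempty, compact and convex, and let $T\ge60$. If Algorithm~\ref{alg:cut} ends with $X_T\ne\emptyset$, then
\[
T\le15\,\cE\Big(\{z_0,\dots,z_{T-1}\},\frac{\varepsilon}{60\beta}\Big).
\]
Consequently, if all answers lie in $\cA$, then exhausting $X_0$ takes at most $120+60\,\cE(\cA,\varepsilon/(60\beta))$ queries.
\end{theorem}

\paragraph{Frank-Wolfe.}
Our main result is the following.

\begin{theorem}\label{thm:fw}
Assume \eqref{eq:smooth} and \eqref{eq:oracle}. Let $0<\rho\le R$ and $\Lambda:=\log(4\beta R/\rho)$. Algorithm~\ref{alg:fw} finds $x\in\conv(\cA)$ with $f(x)-f(x^\star)\le L\rho^q$ after at most
\begin{equation}\label{eq:rate}
C\Big(\Lambda^2+\sum_{j\ge0}\cE(\cA,c\,2^j\rho/\beta)\Big)
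\end{equation}
oracle calls. In particular, it needs at most $C\Lambda^2\big(1+m(\cA,c\rho/\beta)\big)$ calls.
\end{theorem}

\paragraph{Matching Pursuit.}
Rescaling the atoms gives the same result over the linear span.

\begin{corollary}\label{cor:mp}
Let $\cA=-\cA$ and $\|x^\star\|_\cA\le b$. Within the number of calls in Theorem~\ref{thm:fw}, Decoupled Matching Pursuit finds $x\in\lin(\cA)$ with $f(x)-f(x^\star)\le L(b\rho/\delta)^q$.
\end{corollary}

For polynomial entropy, the logarithms disappear.

\begin{corollary}\label{cor:entropy}
Let $Y$ be a UMD space, and suppose that $\log N(\conv(\cA\cup-\cA),\eta)=O(\eta^{-1/\alpha})$ for some $\alpha>0$. After $t$ oracle calls, both methods have error $O(t^{-q\alpha})$. In particular, every $y\in\conv(\cA)$ is approximated to within $O(t^{-\alpha})$ in norm by a convex combination of the atoms found.
\end{corollary}

\paragraph{Lower Bounds.}
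A matching lower bound needs an objective in the class \eqref{eq:smooth} that detects the norm. Call $Y$ \emph{$(q,\kappa)$-regular} if some convex continuous $\Omega$ satisfies \eqref{eq:smooth} with $L=1$, as well as $\Omega(0)=0$ and $\Omega(x)\ge(\|x\|/\kappa)^q$. Every space is $(1,2)$-regular, with $\Omega=\|\cdot\|/2$. For $1<p<\infty$, the $L_p$ and Schatten spaces are $(\min\{p,2\},\kappa_p)$-regular. The $\ell_\infty^N$ and operator norms are $(2,O(\sqrt{\log N}))$-regular. In these cases $\Omega$ is a multiple of a power of a suitable $p$-norm.

\begin{theorem}\label{thm:lower}
Let $Y$ be $(q,\kappa)$-regular, and let $1\le m\le m(\cA,3\kappa\rho)$ be an integer. There are a finite set $\cK\subset\cA$, a point $x^\star\in\conv(\cK)$ and an objective satisfying \eqref{eq:smooth} such that $f(x)-f(x^\star)>L\rho^q$ for every linear combination $x$ of at most $m/2$ atoms of $\cK$.
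\end{theorem}

This is the usual sparsity bound. It applies to randomized methods with an exact LMO, and to MP on $\cK\cup-\cK$. Let $T^\star(\cA,\rho)$ be the least number of calls that guarantees error $L\rho^q$ for the FW problem on all sub-dictionaries of $\cA$. Theorems~\ref{thm:fw} and~\ref{thm:lower} give, for every atom set,
\[
\boxed{\ \tfrac12\,m(\cA,3\kappa\rho)-1\ \le\ T^\star(\cA,\rho)\ \le\ C\big(1+m(\cA,c\rho/\beta)\big)\log^2\frac{4\beta R}{\rho}\ }
\]
Optimality here refers to the hardest sub-dictionary. An individual instance can be easier.

For example, the coordinate vectors of $\ell_p$, $2\le p<\infty$, have $m(\cA,\eta)=\lfloor\eta^{-p/(p-1)}\rfloor$. The optimal rate for smooth objectives is therefore $t^{-2+2/p}$, up to logarithms. This set is not compact, so neither its diameter nor its Kolmogorov widths reveal the improvement over $1/t$.

\paragraph{Other Oracle Problems.}
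Theorem~\ref{thm:cut} has two further direct consequences.

\begin{corollary}\label{cor:other}
(a) Let $\phi$ be convex on a compact convex set $X\subset B^*$, with subgradients in $\cA$. For $0<\varepsilon\le R$, an $\varepsilon$-minimizer can be found with $C(1+m(\cA,c\varepsilon/\beta))\log(4\beta R/\varepsilon)$ first-order queries.

(b) Consider a class of $\pm1$-valued classifiers that realizes $O(k^d)$ patterns on any $k$ points, where $d>1$ is fixed. Suppose that a weak learner for this class achieves correlation at least $\gamma$ under every weighting of $N$ labeled examples. Then a weighted majority vote with margin $\gamma/2$ can be found with $\gamma^{-2d/(d+1)}\operatorname{polylog}(N/\gamma)$ calls.
\end{corollary}

\section{On the Role of Decoupling}

We first prove a converse to Theorem~\ref{thm:cut}. Let $Y$ be any Banach space, and let $Y_n:=L_2(\{\pm1\}^n;Y)$ with the uniform measure. Say that $Y_n$ \emph{admits localization with constant $a\ge1$} if the following holds. For all $\varepsilon$ and $T$, some deterministic rule for choosing the queries in Algorithm~\ref{alg:cut}, started from the whole dual ball, ensures that
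\[
X_T\neq\emptyset\quad\Longrightarrow\quad
T\le a\big(1+m(\{z_t\}_{t<T},\varepsilon/a)\big)\log\big(2+\max_t\|z_t\|/\varepsilon\big).
\]
If $Y$ is UMD, then so is $L_2(Y)$. Theorem~\ref{thm:cut} and \eqref{eq:mv} below then give this property with $a$ independent of $n$.

\begin{theorem}\label{thm:converse}
Suppose that $Y_n$ admits localization with constant $a$. Then all $Y$-valued martingale differences $d_t(\omega)=\omega_tv_t(\omega_1,\dots,\omega_{t-1})$ satisfy
\[
\Big\|\sum_{t=1}^nd_t\Big\|_{Y_n}\le2a^2\log^2(3n)\ \E\Big\|\sum_{t=1}^n\epsilon_td_t\Big\|_{Y_n},
\]
where the $\epsilon_t$ are independent random signs.
\end{theorem}

Up to the logarithm, this is one of Garling's two one-sided UMD inequalities \cite{Gar}, in $Y$. Our hypothesis $\beta<\infty$ is a form of the other one, in $Y^*$. We do not close the gap between these two conditions.

The next result shows what can happen without decoupling, even when the LMO is exact and the ambient dictionary is known.

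\begin{theorem}\label{thm:gap}
For every $T\ge2$ there is a set $\cA\subset\R^N$, with $\log N=O(T\log T)$, that has the following properties. In both cases, the stated error is incurred on some finite $\cK\subset\cA$ by every deterministic FW method that makes $T$ exact LMO calls.

(a) In $\ell_\infty^N$, the atoms have norm at most $2$ and $m(\cA,\eta)\le2+3/\eta$. Yet for an objective with $q=2$ and $L=1$, the error is at least $c/(T\log T)$.

(b) There are a norm satisfying
\[
\tfrac12\big(\|x+y\|^{8/7}+\|x-y\|^{8/7}\big)\le\|x\|^{8/7}+\|y\|^{8/7}
\]
and a scale $\rho$, with $R/\rho=O(T)$, such that $m(\cA,\rho/a)\le Ca^{4/3}(T\log T)^{1/3}$ for all $a\ge1$. Yet the error for $f=\|\cdot\|$ is at least $\rho$.
\end{theorem}

If Theorem~\ref{thm:fw} held without $\beta$, then case (a) would have rate $T^{-2}$ up to logarithms. Case (b) shows that $\beta$ cannot be replaced by any function of the modulus of smoothness.

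\section{Relation to Prior Work}

The classical FW rate and its sparsity lower bound are presented in \cite{Jag,Lan}, and \cite{LKTJ} extends the analysis to MP. Combettes and Pokutta \cite{CP} use FW for the approximate Carath\'eodory problem in $\ell_p$. Their general bounds depend on the diameter. Halbey, Welzel and Pokutta \cite{HWP} obtain logarithmic dependence on the accuracy in fixed dimension. Unlike us, they also count first-order calls. Recovering a primal solution from a dual method driven by an LMO is an established idea; see \cite{CJN}.

The closest results are the entropy bounds for orthogonal MP of Siegel and Xu \cite{SX} and Li and Siegel \cite{LS}. Li \cite{Li} treats the Chebyshev greedy algorithm in Banach spaces and loses a Banach--Mazur factor, which is polynomial in $t$ for $L_p$ with $p\ne2$. Li and Zhang \cite{LZ} reduce this loss to a logarithm for subspaces and quotients of $L_p$, $2<p<\infty$, using a maximal inequality specific to $L_p$. Corollary~\ref{cor:entropy} removes the loss for polynomial rates in all UMD spaces, and it allows convex constraints. It uses a different algorithm, so it does not settle the questions in \cite{LZ} about the Chebyshev algorithm itself. The idea of comparing a determinant with an entropy comes from this line of work.

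Up to a constant rescaling of $\eta$, the quantity $m(\cA,\eta)$ is the fat-shattering dimension of $B^*$ on $\cA$. Srebro and Sridharan \cite{SS} showed that this dimension bounds first-order oracle complexity from below. Corollary~\ref{cor:other}(a) gives the reverse inequality, up to a logarithm and a change of scale, on UMD balls with arbitrary sets of subgradients. For recent work on such nondual settings, see \cite{BGMM}. Alon, Gonen, Hazan and Moran \cite{AGHM} showed that boosting halfspaces in $\R^d$ by weighted majority needs about $\gamma^{-2d/(d+1)}$ rounds. Their faster algorithm uses more complex aggregation rules. Corollary~\ref{cor:other}(b) attains this exponent with weighted majorities.

Lemma~\ref{lem:path} combines Burkholder's method \cite{Bur} with a fixed-point argument in the spirit of defensive forecasting \cite{VTS}. Foster, Rakhlin and Sridharan \cite{FRS} used Burkholder functions to connect the UMD property with adaptive regret bounds. The potential \eqref{eq:psi} adapts the center-of-gravity method, and the proof of Theorem~\ref{thm:gap} uses a resisting oracle with decreasing offsets; see \cite{NY} for both devices. The new step is to build the Gaussian measure of the cutting-plane method from the increments of its own queries, and to control that measure by pathwise decoupling.

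\appendix
\section{Proofs of the Main Results}\label{app}

\subsection{Known Results}

We use two facts about log-concave functions; see \cite{LV}. Pr\'ekopa's theorem says that their marginals are log-concave. Gr\"unbaum's inequality says that a real random variable $W$ with a log-concave density and mean zero has $\Pr(W\ge0)\le1-1/e$.

We also use two entropy theorems.

Mendelson and Vershynin \cite{MV} prove that a class of functions bounded by $1$ has $L_2(\mu)$ covering number at most $(2/\eta)^{C\,\mathrm{vc}(c\eta)}$ at radius $\eta\in(0,1)$, for every probability measure $\mu$. Here $\mathrm{vc}(\eta)$ is the largest number of points, with levels $l_i$, on which the class realizes every pattern of the conditions ``$\le l_i$'' and ``$\ge l_i+\eta$''. Suppose that $B^*$ does so on $z_1,\dots,z_m$. Given $a\in\R^m$, choose $u,u'\in B^*$ realizing the sign pattern of $a$ and its opposite. Then $2\|\sum a_iz_i\|\ge\ip{u-u'}{\sum a_iz_i}\ge\eta\|a\|_1$. Hence
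\begin{equation}\label{eq:mv}
\cE(\cA,\eta)\le C\,m(\cA,c\eta)\log(2R/\eta)\qquad(0<\eta<R).
\end{equation}
For $\eta\ge R$ we have $\cE(\cA,\eta)=0$.

Artstein, Milman and Szarek \cite{AMS} prove that $\log N(K,D)\le C\log N(D,cK^\circ)$ for every symmetric convex body $K$. Here $D$ is the Euclidean unit ball and $N$ counts translates. Apply this to $K=\{(\ip u{z_i}/\eta)_{i\le k}:u\in B^*\}$ in its span, with the normalized inner product. The polar $K^\circ$ consists of the $w$ with $\|\frac1k\sum w_iz_i\|\le\eta$. Moreover, $\frac1k\sum w_iz_i\in\conv(\cA\cup-\cA)$ for $w\in D$. Hence
\begin{equation}\label{eq:ams}
\cE(\cA,\eta)\le C\log N(\conv(\cA\cup-\cA),c\eta).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:path}}

For $u\in B^*$ and a finite list $\Delta$ of elements of $Y^*$, define
\[
U(u;\Delta):=\sup\E\,g(\Delta,w_1-w_0,\dots,w_k-w_{k-1}).
\]
The supremum is over all $k\ge0$ and all $B^*$-valued martingales on finite probability spaces with $w_0=u$. Then $g(\Delta)\le U(u;\Delta)\le g(\Delta)+\beta$.

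Let $u=\sum_i\alpha_iv_i$ be a finite convex combination of points of $B^*$. A martingale can first move from $u$ to $v_i$ with probability $\alpha_i$, and then continue nearly optimally. Therefore
\begin{equation}\label{eq:bellman}
\sum_i\alpha_i\,U(v_i;\Delta,v_i-u)\le U(u;\Delta).
\end{equation}

Next, $g(\Delta)=\sup_\psi\sum_j\ip{\Delta_j}{\E[\xi_j\psi(\xi)]}$, where $\psi$ ranges over simple functions with values in the unit ball of $Y$. Thus $g$ is weak$^*$ lower semicontinuous in the entries of $\Delta$. The same is then true of $U(u;\cdot)$, which is a supremum of finite averages of such functions.

At time $t$, with $u_0,\dots,u_{t-1}$ fixed, define for $u,v\in X_t$
\[
F_t(u,v):=U(v;\Delta_0,\dots,\Delta_t)+\sum_{j\le t}\ip{\Delta_j}{p_j(u_j)},
\qquad\text{where }u_t=u,\ u_{t+1}=v.
\]
For fixed $v$, this is lower semicontinuous in $u$. Indeed, the last summand is continuous because $X_t$ is bounded and $p_t$ is continuous in norm.

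We show by induction that some $u_t\in X_t$ satisfies
\begin{equation}\label{eq:select}
F_t(u_t,v)\le\beta\qquad\text{for all }v\in X_t.
\end{equation}
Let $u=\sum_i\alpha_iv_i$ be a convex combination of points of $X_t$. We have $\sum_i\alpha_i\ip{v_i-u}{p_t(u)}=0$. So \eqref{eq:bellman} and the induction hypothesis give
\begin{equation}\label{eq:average}
\sum_i\alpha_iF_t(u,v_i)\le F_{t-1}(u_{t-1},u)\le\beta ,
\end{equation}
since $u\in X_{t-1}$. For $t=0$, the middle term is replaced by $U(u;\emptyset)\le\beta$.

Suppose that no point satisfies \eqref{eq:select}. Then the open sets $O_v:=\{u:F_t(u,v)>\beta\}$ cover $X_t$. Take a finite subcover $O_{v_1},\dots,O_{v_k}$ and a subordinate continuous partition of unity $(\alpha_i)$. By Brouwer's theorem, the map $u\mapsto\sum_i\alpha_i(u)v_i$ has a fixed point $u$ in $\conv\{v_1,\dots,v_k\}$. At this point $\sum_i\alpha_i(u)F_t(u,v_i)>\beta$, which contradicts \eqref{eq:average}.

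This proves \eqref{eq:select}. Applying it at time $T-1$ with $v=u_T$, and using $U\ge g$, gives \eqref{eq:path}. \qed

\subsection{The Gaussian Potential}

Put $c_0:=-\log(1-1/e)$, so that $0.45<c_0<0.5$.

\begin{lemma}\label{lem:psi}
Let $s\in(0,\infty)^k$ and $\Sigma\succ0$.

(a) The minimizer $\lambda=\lambda(s,\Sigma)$ in \eqref{eq:psi} exists, is unique, and depends continuously on $(s,\Sigma)$.

(b) If $\Sigma'\succeq\Sigma$, then $\Psi(s,\Sigma')\le\Psi(s,\Sigma)$.

(c) Let $\hat\Sigma\succ0$ have size $k+1$ and leading block $\Sigma$. Put $\hat s:=(s,0)$ and $\hat\lambda:=(\lambda,0)$. If $\hat s+d\in(0,\infty)^{k+1}$, then
\[
\Psi(\hat s+d,\hat\Sigma)\le\Psi(s,\Sigma)-\ip{\hat\lambda}d-c_0+\log(1+d^\top\hat\Sigma^{-1}d).
\]

(d) If all $s_i\ge2$ and $\Sigma\succeq I$, then $\Psi(s,\Sigma)\ge-\frac12\log\det\Sigma-k/20$.
\end{lemma}

\begin{proof}
Let $\phi_\Sigma$ be the density of $\mathcal N(0,\Sigma)$. For $s',\mu\in\R^k$, put
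\[
H(s',\mu):=\log\E\big[e^{\ip\mu Z}\one\{s'+Z\ge0\}\big]
=\log\int_{a\ge0}e^{\ip\mu{a-s'}}\phi_\Sigma(a-s')\,da .
\]
This function is smooth in $(s',\mu,\Sigma)$. It is concave in $s'$ by Pr\'ekopa's theorem.

(a) The function $H(s,\cdot)$ is the log-Laplace transform of a density that is positive near the origin. It therefore has a positive definite Hessian and tends to infinity at infinity. This gives existence and uniqueness, and the implicit function theorem gives continuity.

Optimality of $\lambda$ says that the probability density proportional to $e^{\ip\lambda z}\one\{s+z\ge0\}\phi_\Sigma(z)$ has mean zero. Differentiating the integral above therefore gives $\nabla_{s'}H(s,\lambda)=-\lambda$. By concavity,
\begin{equation}\label{eq:tangent}
H(s',\lambda)\le\Psi(s,\Sigma)-\ip\lambda{s'-s}\qquad(s'\in\R^k).
\end{equation}

(b) Let $W\sim\mathcal N(0,\Sigma'-\Sigma)$ be independent of $Z$. Use the same $\lambda$ in the definition of $\Psi(s,\Sigma')$, and apply \eqref{eq:tangent}:
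\[
e^{\Psi(s,\Sigma')}\le\E\,e^{\ip\lambda W+H(s+W,\lambda)}\le e^{\Psi(s,\Sigma)}.
\]

(c) Put $\ell:=d^\top\hat\Sigma^{-1}d$ and $Q:=\Psi(\hat s+d,\hat\Sigma)-\Psi(s,\Sigma)+\ip{\hat\lambda}d$. We bound $Q$ in two ways.

First, use $\hat\lambda$ in the definition of $\Psi(\hat s+d,\hat\Sigma)$ and drop the last constraint. Then \eqref{eq:tangent} gives $Q\le0$.

Second, use $\hat\lambda-\hat\Sigma^{-1}d$. Shifting the Gaussian integral by $d$ gives, for $\hat Z\sim\mathcal N(0,\hat\Sigma)$,
\[
\E\big[e^{\ip{\hat\lambda-\hat\Sigma^{-1}d}{\hat Z}}\one\{\hat s+d+\hat Z\ge0\}\big]
=e^{\ell/2-\ip{\hat\lambda}d}\ \E\big[e^{\ip{\hat\lambda}{\hat Z}}\one\{\hat s+\hat Z\ge0\}\big].
\]
The last expectation equals $e^{\Psi(s,\Sigma)}\,\nu(z_{k+1}\ge0)$. Here $\nu$ is the probability measure obtained from the law of $\hat Z$ by tilting with $\hat\lambda$ and imposing only the first $k$ constraints. It is log-concave, and its first $k$ coordinates have mean zero. The conditional law of the last coordinate given the others is unchanged, and its conditional mean is linear in them. So the last coordinate has mean zero too. Gr\"unbaum's inequality gives $\nu(z_{k+1}\ge0)\le e^{-c_0}$, and hence $Q\le\ell/2-c_0$.

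Together, $Q\le-c_0+\min\{c_0,\ell/2\}$. Finally $\min\{c_0,\ell/2\}\le\log(1+\ell)$, because $\ell/2\le\log(1+\ell)$ on $[0,1]$ and $c_0<\log2$.

(d) Let $\pi$ be the standard Gaussian density conditioned on $[-2,2]^k$. It has mean zero and is supported in $\{z:s+z\ge0\}$. Put $\pi_0:=\Pr(|\xi_1|\le2)>e^{-1/20}$. Since $\Sigma^{-1}\preceq I$, we have $\phi_\Sigma/\pi\ge\pi_0^k(\det\Sigma)^{-1/2}$ on the support of $\pi$. Jensen's inequality gives
\[
\Psi(s,\Sigma)\ge\int\big(\ip\lambda z+\log(\phi_\Sigma(z)/\pi(z))\big)\pi(z)\,dz
\ge k\log\pi_0-\tfrac12\log\det\Sigma.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cut}}

Choose any $u_T\in X_T$, and define $s_T,B_T,\Sigma_T$ by \eqref{eq:field}. Write
\[
g:=g(\Delta_0,\dots,\Delta_{T-1}),\qquad \Psi_t:=\Psi(s_t,\Sigma_t),\qquad
\cE:=\cE(\{z_0,\dots,z_{T-1}\},\varepsilon/(60\beta)).
\]

\paragraph{Step 1: surviving the cuts forces a large determinant.}
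Fix $t<T$. Let $d:=(\ip{\Delta_t}{y_i})_{i\le t}$ be the last column of $B_{t+1}$, and put $\hat\Sigma:=\Sigma_{t+1}-dd^\top$. Then $s_{t+1}=(s_t,0)+d$. The matrix $\hat\Sigma$ has leading block $\Sigma_t$ and satisfies $\hat\Sigma\succeq I$. Its Schur complement with respect to that block is therefore at least $1$, so
\[
\det\Sigma_{t+1}=(1+d^\top\hat\Sigma^{-1}d)\det\hat\Sigma\ge(1+d^\top\hat\Sigma^{-1}d)\det\Sigma_t .
\]
Parts (b) and (c) of Lemma~\ref{lem:psi}, together with the definition of $p_t$, give
\[
\Psi_{t+1}\le\Psi_t+\frac{T}{10\beta}\ip{\Delta_t}{p_t(u_t)}-c_0+\log\frac{\det\Sigma_{t+1}}{\det\Sigma_t}.
\]
Sum over $t<T$, using $\Psi_0=0$ and $\det\Sigma_0=1$. Bound the inner products by Lemma~\ref{lem:path}, and bound $\Psi_T$ from below by Lemma~\ref{lem:psi}(d). Since $c_0-1/20>2/5$, we obtain
\begin{equation}\label{eq:detlow}
\frac{2T}5\le\frac T{10}\Big(1-\frac g\beta\Big)+\frac32\log\det\Sigma_T .
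\end{equation}

\paragraph{Step 2: the entropy bounds the determinant.}
Let $G:=\sum_{j<T}\xi_j\Delta_j$ and $Su:=(\ip u{y_i})_{i<T}$. Let $\zeta$ be an independent standard Gaussian vector in $\R^T$. Then $W:=SG+\zeta$ has law $\mathcal N(0,\Sigma_T)$.

Put $J:=1+\lfloor\|G\|_*/\beta\rfloor$. Then $G/(\beta J)\in B^*$ and $\E J\le1+g/\beta$. Because $y_i=2z_i/\varepsilon$, the set $S(B^*)$ is covered by at most $e^{\cE}$ ordinary Euclidean balls of radius $\sqrt T/(30\beta)$. Let $V$ be the center of the first such ball that contains $SG/(\beta J)$. Then
\[
\|SG-\beta JV\|_2^2\le TJ^2/900 .
\]

Write $h$ for differential entropy and $\mathsf H$ for Shannon entropy. Comparison with the distribution $(2^{-j})_{j\ge1}$ gives $\mathsf H(J)\le\E J$, and clearly $\mathsf H(V)\le\cE$. Conditionally on $(J,V)$, the vector $W-\beta JV$ has second moment at most $T(1+J^2/900)$. Gaussians maximize entropy for a given second moment, and $\log(1+x^2)\le x$ for $x\ge0$. Hence
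\begin{align*}
\frac T2\log(2\pi e)+\frac12\log\det\Sigma_T=h(W)
&\le\mathsf H(J)+\mathsf H(V)+h(W\mid J,V)\\
&\le\E J+\cE+\frac T2\log(2\pi e)+\frac T{60}\,\E J .
\end{align*}
For $T\ge60$, this yields
\begin{equation}\label{eq:dethigh}
\frac32\log\det\Sigma_T\le3\cE+\frac T{10}\Big(1+\frac g\beta\Big).
\end{equation}

\paragraph{Step 3: conclusion.}
Insert \eqref{eq:dethigh} into \eqref{eq:detlow}. The terms containing $g$ cancel, which leaves $T/5\le3\cE$, as claimed.

During exhaustion, every unsuccessful horizon is therefore at most $15\,\cE(\cA,\varepsilon/(60\beta))$. The last horizon is either $60$ or twice an unsuccessful one. The total number of queries is at most twice the last horizon. \qed

\subsection{Proof of Theorem~\ref{thm:fw}}

We show that each stage starts with $f(x)-f(x^\star)\le\Gamma=Lr^q$. For the first stage, \eqref{eq:smooth}, \eqref{eq:oracle} and convexity give
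\[
f(x)\le f(x_0)+\ip{f'(x_0)}{x^\star-x_0}+L(2R)^q\le f(x^\star)+L(2R)^q .
\]

\paragraph{Progress in one stage.}
The function $\varphi$ is nonnegative, convex and weak$^*$ lower semicontinuous, and $\varphi(f'(x))=0$. So $X_0$ is compact and convex, and it contains $(0,0)$. Restricting the supremum in $\varphi$ to $\|h\|\le r$ and using \eqref{eq:smooth} gives
\begin{equation}\label{eq:phi}
\varphi(u)\ge r\|u-f'(x)\|_*-\Gamma .
\end{equation}

Let $x^+$ be the iterate at the end of the stage. We claim that $f(x^+)-f(x^\star)\le\Gamma/4$, and we may assume $f(x^+)>f(x^\star)$. By the optimality condition for a continuous convex function, some $u\in\partial f(x^+)$ satisfies $\ip u{z-x^+}\ge0$ for all $z\in\conv(\cS)$. For this $u$ we have $\varphi(u)=\ip u{x^+-x}-f(x^+)+f(x)$. Therefore
\begin{equation}\label{eq:cert}
f(x^+)-f(x)\le\ip u{z-x}-\varphi(u)\qquad(z\in\conv(\cS)).
\end{equation}
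Taking $z=x$ shows that $\varphi(u)\le\Gamma$. By \eqref{eq:phi}, the point
\[
(v,\tau):=\Big(\frac{r(u-f'(x))}{2\Gamma},\ \frac{\varphi(u)}\Gamma\Big)
\]
belongs to $X_0$.

Since $X_0$ was exhausted, this point violates one of the cuts. Let $(v_t,\tau_t)$ be the corresponding query, put $u_t:=f'(x)+2\Gamma v_t/r$, and let $z_t$ be the atom returned for $u_t$. Multiplying the violated inequality by $2\Gamma/r$ gives
\[
\ip{u-u_t}{z_t-x}-\varphi(u)+\Gamma\tau_t<\Gamma/4 .
\]
Now use \eqref{eq:cert} with $z=z_t$ and the bound $\Gamma\tau_t\ge\varphi(u_t)$. Then use \eqref{eq:oracle} and the definition of $\varphi$:
\begin{align*}
f(x^+)-f(x)&<\ip{u_t}{z_t-x}-\varphi(u_t)+\Gamma/4\\
&\le\ip{u_t}{x^\star-x}-\varphi(u_t)+\Gamma/4\le f(x^\star)-f(x)+\Gamma/4 .
\end{align*}
This proves the claim. As $\Gamma/4\le L(r/2)^q$, the invariant holds at the next stage.

\paragraph{Number of calls.}
The answers in one stage lie in $\hat\cA:=\{(z-x,-r/2):z\in\cA\}$. On this set, a functional in $B^*\times[-1,1]$ acts as $z\mapsto\ip vz$ plus a constant in $[-2R,2R]$. Hence
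\[
\cE(\hat\cA,2\eta)\le\cE(\cA,\eta)+\log(1+2R/\eta).
\]
Apply Theorem~\ref{thm:cut} with margin $r/8$ and $\beta(\hat Y)\le2\beta$. The stage makes at most
\[
120+60\,\cE(\cA,\eta_r)+60\log(1+2R/\eta_r)\quad\text{calls, where }\eta_r:=\frac r{1920\beta}.
\]
Only the $O(\Lambda)$ stages with $r>\rho$ are needed. In increasing order, their radii exceed $\rho,2\rho,4\rho,\dots$, which gives \eqref{eq:rate}. The sum in \eqref{eq:rate} has $O(\Lambda)$ nonzero terms. By \eqref{eq:mv}, each is at most $C\Lambda\,m(\cA,c\rho/\beta)$. \qed

\subsection{Proofs of the Corollaries and of Theorem~\ref{thm:lower}}

\paragraph{Corollary~\ref{cor:mp}.}
Apply Theorem~\ref{thm:fw} to $(b/\delta)\cA$ at scale $b\rho/\delta$. The bound is unchanged when atoms and scale are multiplied by the same factor.

\paragraph{Corollary~\ref{cor:entropy}.}
By \eqref{eq:ams}, the sum in \eqref{eq:rate} is dominated by a geometric series. The whole bound is then $O(\rho^{-1/\alpha})$, and we solve for $\rho$. For the last statement, take $f(x)=\|x-y\|$, $q=1$ and $L=2$.

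\paragraph{Theorem~\ref{thm:lower}.}
Let $\cK=\{z_1,\dots,z_m\}$ witness $m(\cA,3\kappa\rho)\ge m$. Put $x^\star:=\frac1m\sum_iz_i$ and $f(x):=L\,\Omega(x-x^\star)$. If $x$ uses at most $m/2$ atoms, then at least $m/2$ coefficients of $x^\star-x$ equal $1/m$. So $\|x-x^\star\|\ge3\kappa\rho/2$, and $f(x)>L\rho^q$, while $f(x^\star)=0$.

\paragraph{Corollary~\ref{cor:other}.}
(a) Exhaust $X$ with margin $\varepsilon$, answering each query $u_t$ with $-\phi'(u_t)$. Every $u\in X$ violates some cut, and for that cut $\phi(u_t)-\phi(u)\le\ip{u_t-u}{\phi'(u_t)}<\varepsilon$. So the best query is an $\varepsilon$-minimizer. The count follows from Theorem~\ref{thm:cut} and \eqref{eq:mv}.

(b) Represent a classifier by the vector $z\in\{\pm1\}^N\subset\ell_\infty^N$ that records its agreements with the labels. Exhaust the probability simplex with margin $\gamma/2$, answering with $-z_t$, where $z_t$ is the weak learner's output. Every distribution $u$ then has $\ip u{z_t}>\gamma/2$ for some $t$. By the minimax theorem, some convex combination of the $z_t$ is at least $\gamma/2$ in every coordinate.

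It remains to bound $m(\cA,\eta)$. By \cite{MWW}, a set system on $m$ elements in which any $k$ sets cut out $O(k^d)$ cells has discrepancy $O(m^{1/2-1/(2d)}\sqrt{\log m})$. Take $m$ classifiers as the elements. Take as sets the whole collection and, for each example, the classifiers that are correct on it. This gives signs $a_i$ with $\|\sum a_iz_i\|_\infty=O(m^{1/2-1/(2d)}\sqrt{\log m})$. Comparing with $\eta m$ yields $m(\cA,\eta)=O((\eta^{-2}\log(2/\eta))^{d/(d+1)})$. Now use Theorem~\ref{thm:cut}, \eqref{eq:mv} and $\beta=O(\log^2N)$. \qed

\subsection{Proof of Theorem~\ref{thm:converse}}

Put $M:=\|\sum_td_t\|$ and $r:=\E\|\sum_t\epsilon_td_t\|$, with norms in $Y_n$. We may assume $M>0$. Choose a functional $u$ of norm one with $\sum_t\ip u{d_t}=M$. Sorting the summands shows that there are $\varepsilon>0$ and a set $I$ of $T$ indices with
\[
\ip u{d_t}\ge\varepsilon\quad(t\in I),\qquad \varepsilon T\ge M/(1+\log n).
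\]
If $\varepsilon T\le r$, we are done. So assume $r/\varepsilon<T$.

For $\sigma\in\{\pm1\}^n$, let $P_\sigma$ be the isometry $(P_\sigma F)(\omega):=F(\sigma_1\omega_1,\dots,\sigma_n\omega_n)$. It is its own inverse. The vector $P_\sigma d_t$ depends only on $\sigma_1,\dots,\sigma_t$, and it changes sign with $\sigma_t$.

Set $\sigma_t=1$ for $t\notin I$, and go through $I$ in increasing order. At index $t$, given the current query $w$, choose $\sigma_t$ so that $\ip w{P_\sigma d_t}\le0$, and answer with $P_\sigma d_t$. For the final $\sigma$, the functional $u\circ P_\sigma$ has value at least $\varepsilon$ on every answer. It therefore lies in $X_T$.

The answers are the images of $(d_t)_{t\in I}$ under a single isometry. By Jensen's inequality, every subfamily has Rademacher average at most $r$. So the answers have norm at most $r$, which also shows $r\ge\varepsilon$, and their $\ell_1$-dimension at scale $\varepsilon/a$ is at most $ar/\varepsilon$. The hypothesis now gives $T\le2a^2(r/\varepsilon)\log(2+n)$. Hence $M\le(1+\log n)\varepsilon T\le2a^2\log^2(3n)\,r$. \qed

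\subsection{Proof of Theorem~\ref{thm:gap}}

Let $n:=\lceil T\log_2(40T)\rceil$ and $N:=2^n$. For $1\le j\le N$, define $h_j\in\R^N$ by $h_j(i)=1$ for $i\ge j$ and $h_j(i)=-1$ for $i<j$. With $\one$ the all-ones vector, let
\[
\cA:=\{a\one+bh_j:\ |a|,|b|\le1,\ 1\le j\le N\}.
\]

\paragraph{The resisting oracle.}
The oracle keeps a list of atoms and a set $J$ of indices. Initially $J=\{1,\dots,N\}$, and the list contains the starting atom $\one$ and all vectors $\one\pm h_j/2$. At call $t\in\{0,\dots,T-1\}$, the oracle may add one atom of the form
\begin{equation}\label{eq:newatom}
\pm h_j/4-c_t\one,\qquad j\in J,\quad c_t:=\frac{T-t}{8T},
\end{equation}
and shrink $J$. It then returns a minimizer over its current list. The set $\cK$ will be the final list together with $0$. We must ensure that no later atom, including $0$, has a smaller value at an earlier query than the answer given.

At a query $u$, put $w:=\ip u\one$ and $W:=\max_j|\ip u{h_j}|$.

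If $W\ge5w$, nothing is added. The list contains an atom of value $w-W/2\le-3W/10$. Every atom of the form \eqref{eq:newatom} has value at least $-W/4-\max\{w,0\}/8\ge-3W/10$, and so does $0$.

Otherwise $w>0$. Rescale $u$ so that $w=1$ and $W<5$. Split $(-5,5)$ into $20T$ intervals of length $1/(2T)$, each on one side of zero. Let $J'\subset J$ be a largest set of indices $j$ for which $\ip u{h_j}$ falls in a single interval. Choose the sign $\sigma$ with $\sigma\ip u{h_j}\le0$ on $J'$. Choose a median $j_0$ of $J'$, so that $h_{j_0}$ takes each sign on at least $\lfloor|J'|/2\rfloor$ elements of $J'$. Add $z_t:=\sigma h_{j_0}/4-c_t\one$ to the list, and replace $J$ by $\{i\in J':\sigma h_{j_0}(i)=1\}$.

We have $\ip u{z_t}<0$. Every atom added later uses some $j\in J'$, so its value at $u$ is at least
\[
-\frac14\Big(|\ip u{h_{j_0}}|+\frac1{2T}\Big)-c_{t+1}=\ip u{z_t}.
\]
Thus all answers are exact for $\cK$.

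By induction, $|J|\ge(40T)^{T-t}$ after $t$ calls, so some index $i$ survives. Every listed atom has $i$-th coordinate at least $1/8$. The output of the method therefore satisfies $x_i\ge1/8$, although $0\in\cK$.

\paragraph{Part (a).}
Sort any $m$ atoms by their index $j$, and form $k:=\lfloor m/3\rfloor$ consecutive triples. In each triple, choose coefficients of $\ell_1$-norm one that annihilate both the three values of $a$ and the three values of $b$. The resulting vector has sup norm at most $1$. It vanishes outside $[j_{\min},j_{\max})$, the index range of the triple, and these ranges are disjoint. Summing over the triples gives a combination $v$ with coefficient norm $k$ and $\|v\|_\infty\le1$. Hence $m(\cA,\eta)\le2+3/\eta$.

Let $\mu:=16\log N$ and $f(x):=\mu^{-2}\log(\frac1N\sum_le^{\mu x_l})$. Its second derivative in a direction $h$ is a variance of the coordinates of $h$, hence at most $\|h\|_\infty^2$. So \eqref{eq:smooth} holds with $q=2$ and $L=1$. We have $f(0)=0$, while $x_i\ge1/8$ implies $f(x)\ge1/(16\mu)\ge c/(T\log T)$.

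\paragraph{Part (b).}
Define a Hilbert norm by $\|x\|_H:=\min\{\|a\|_2:x=\sum_Ia_I\one_I\}$, where $I$ ranges over the dyadic subintervals of $\{1,\dots,N\}$. Each index lies in $n+1$ such intervals, and each $h_j$ is a signed sum of at most $n+1$ of their indicators. Thus
\[
\|x\|_\infty\le\sqrt{n+1}\,\|x\|_H,\qquad\|h_j\|_H\le\sqrt{n+1}.
\]
Let $\|\cdot\|$ be the norm of the complex interpolation space $[\ell_\infty^N,H]_{1/4}$, restricted to $\R^N$. The interpolation theorem \cite{BL} gives
\[
(n+1)^{-1/8}\|x\|_\infty\le\|x\|\le\|x\|_\infty^{3/4}\|x\|_H^{1/4}.
\]
The map that sends $(x,y)$ to the function $\epsilon\mapsto x+\epsilon y$ is a contraction from $\ell_1^2(\ell_\infty^N)$ to $L_1(\{\pm1\};\ell_\infty^N)$. It is also a contraction from $\ell_2^2(H)$ to $L_2(\{\pm1\};H)$. Interpolating gives the stated inequality with exponent $8/7$.

Put $\rho:=(n+1)^{-1/8}/8$. The output of the method has norm at least $\rho$, and the atoms have norm at most $R:=2(n+1)^{1/8}$. The combination $v$ from part (a) has $\|v\|_H\le k\sqrt{n+1}$, so $\|v\|\le k^{1/4}(n+1)^{1/8}$. If the $m$ atoms witness the $\ell_1$-dimension at scale $\rho/a$, then $k\rho/a\le\|v\|$. Hence $k\le(8a)^{4/3}(n+1)^{1/3}$, which proves the claim. \qed

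\end{document}
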